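# The Worst-Case LP Size of the Optimal Convex Relaxation of Overlapping Max Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex relaxation barrier of Salman et al. (2019) is the bound obtained by replacing each nonlinear layer with its convex hull over a box of pre-activation bounds. Their description of this hull covers max pooling only when the windows are disjoint. We treat the overlapping case. For $k\times k$ windows at stride $s$ on an $n\times n$ feature map, with $k$ and $s$ fixed, we determine the size of the smallest linear program that describes the hull exactly, in the worst case over boxes. It is $2^{\Theta(n\sqrt{\log n})}$ if $s<k\le 2s$, which includes the pooling of AlexNet and ResNet. It is $2^{\Theta(n\log n)}$ if $k>2s$. These bounds are unconditional. Both exceed the size $2^{O(n)}$ that suffices when all pixels have the same interval. The same expressions bound the time needed to evaluate the pooling term of the Lagrangian dual, and under the Exponential Time Hypothesis their exponents are optimal up to constant factors.

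## 1 Introduction

To verify a classifier at an input $x^{\mathrm{nom}}$, one must prove that each of its logit margins $f$ satisfies

$$\min_{\|x-x^{\mathrm{nom}}\|_\infty\le\epsilon} f(x)>0. \tag{1}$$

Layer-wise verifiers enclose the input of each nonlinear layer in a box, and then enclose the graph of the layer over that box in a convex set. The best such set is the convex hull. Salman et al. (2019) identified the resulting bound as a barrier for a large family of verifiers. They showed that the hull can be written one neuron at a time, and that the Lagrangian dual of (1) gives the same bound as this neuron-wise description.

Both statements assume that the layer is *non-interactive*, meaning that no two outputs share an input. Several standard architectures violate this assumption. AlexNet and ResNet pool $3\times3$ windows at stride 2, and Inception modules pool them at stride 1 (Krizhevsky et al., 2012; He et al., 2016; Szegedy et al., 2015). Can the optimal relaxation of these layers still be written down efficiently?

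Our **first main contribution** shows that it cannot be written as a small linear program (LP), and determines how large the LP must be (Table 1). There are two overlapping regimes. The boundary between them is the point at which three windows along one axis first share a pixel.

| Windows | Example $(k,s)$ | Worst-case size of an exact LP |
|---|---|---|
| $k\le s$ (covered by Salman et al.) | $(2,2)$ | $\Theta(n^2)$ |
| $s<k\le 2s$ | $(3,2)$ | $2^{\Theta(n\sqrt{\log n})}$ |
| $k>2s$ | $(3,1)$ | $2^{\Theta(n\log n)}$ |

*Table 1: The optimal relaxation of one $n\times n$ pooling channel, for fixed $k$ and $s$.*

Our **second main contribution** concerns the dual. With any overlap, it can beat the neuron-wise relaxation by an arbitrary amount. Its pooling term can be evaluated in the times given by the last two rows of Table 1. Under the Exponential Time Hypothesis (ETH), the order of these exponents cannot be reduced. In the middle regime, the optimal algorithm is asymptotically faster than dynamic programming across the feature map.

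## 2 Preliminaries and Related Work

**Relaxed verifiers.** Ehlers (2017) gave a linear relaxation of one pooling window. Anderson et al. (2020) gave ideal formulations for a single maximum of affine functions. The Lagrangian dual is due to Dvijotham et al. (2018). Multi-neuron methods relax small groups of neurons jointly (Singh et al., 2019; Müller et al., 2022), and Mao et al. (2026) show that even hulls of whole layers are incomplete. Our question is how costly the hull of a pooling layer is to describe.

**Extended formulations.** The *extension complexity* $\mathrm{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in an LP whose feasible set has $Q$ as an affine image. Auxiliary variables and equations are free. Passing to a face or an affine image does not increase $\mathrm{xc}$.

If every pixel has the interval $[0,1]$, the pooling hull is affinely equivalent to a multilinear polytope (Del Pia and Khajavirad, 2018). The closest earlier results concern this Boolean setting. Quadratic Boolean optimization on planar graphs is NP-hard (Barahona, 1982), and the correlation polytope of the $n\times n$ grid has extension complexity $2^{\Theta(n)}$ (Aboulker et al., 2019). For general boxes, treewidth-based formulations (Kolman and Koutecký, 2015) apply with polynomially many values per pixel.

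Applied to overlapping pooling, these results leave the size between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. We close this gap for every $k>s$. For $k\le2s$, neither end is the answer.

**Tools from earlier work.** Our size lower bounds reduce from the lifted Tseitin matrices of Göös et al. (2018). They use classical switching networks (Clos, 1953; Beneš, 1964) and grid layouts in the style of Thompson (1979). Our algorithm partitions a tree as in Frederickson (1985). It then guesses planar separators of the unknown solution, as in Marx and Pilipczuk (2015). The new ingredients are a short description of the vertices of the pooling hull, and a way to carry many bits through one pixel while other signals cross it.

## 3 Overlapping Pooling from the Primal View

**Problem setting.** A network has layers

$$z^{(l)}=W^{(l)}x^{(l)}+b^{(l)},\qquad x^{(l+1)}=\sigma^{(l)}(z^{(l)}), \tag{2}$$

where each $\sigma^{(l)}$ is ReLU or max pooling. The input $x^{(0)}$ lies in an $\ell_\infty$ ball. Each $z^{(l)}$ has a bounded box that contains all its reachable values. The margin $f$ is affine in the variables of (2), so the read-out may use skip connections.

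Pooling acts on channels separately, so we study one channel. Its pixels are $\{0,\dots,n-1\}^2$. Its windows are the $k\times k$ squares of pixels whose lower-left corner has both coordinates divisible by $s$. Write $P(z)_w=\max_{i\in w}z_i$. All implicit constants may depend on $k$ and $s$, and logarithms are to base 2.

**The optimal relaxation.** For a box $Z=\prod_i[l_i,u_i]$, define

$$H(Z)=\mathrm{conv}\{(z,P(z)):z\in Z\}.$$

This set is a polytope (Lemma B.1). If $k\le s$, it is a product of polytopes of constant size, and its worst-case extension complexity is $\Theta(n^2)$. For overlapping windows, put

$$\rho(n)=\begin{cases}n\sqrt{\log n}, & s<k\le 2s,\\ n\log n, & k>2s.\end{cases}$$

**Theorem 3.1 (size of the optimal relaxation).** *For fixed $k>s\ge1$,*

$$\max_Z\ \mathrm{xc}(H(Z))=2^{\Theta(\rho(n))}.$$

*The lower bound holds for a box with integer endpoints in $[0,n]$.*

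The upper bound is proved in Appendix B, and the lower bound in Appendices C and D. Both the unequal intervals and the second spatial dimension are needed.

**Proposition 3.2.** *Fix $k$ and $s$. If all pixels have the same interval, then $\mathrm{xc}(H(Z))\le2^{O(n)}$. For pooling of a one-dimensional signal of length $n$, the hull over any box has extension complexity $O(n^{k+2})$.*

## 4 Overlapping Pooling from the Dual View

Let $d^*$ be the Lagrangian dual value obtained by dualizing the equations (2) while keeping the ball and the boxes. Let $p^*_{\mathrm{layer}}$ be the bound obtained from the hulls of whole layers. Let $p^*_{\mathrm{neuron}}$ be the bound obtained by placing each output between its own convex and concave envelopes. Salman et al. prove that the three values agree for non-interactive layers. Only one of the equalities survives overlap.

**Proposition 4.1.** *We always have $d^*=p^*_{\mathrm{layer}}$. For every $k>s$ and $M>0$, there is a network with one pooling layer for which $d^*=1$ and $p^*_{\mathrm{neuron}}\le1-M$.*

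The first assertion is the usual convexification property of Lagrangian duals (Geoffrion, 1974). Appendix A proves both.

Each evaluation of the dual function requires, for every pooling channel, the value

$$\min_{z\in Z}\ \mu^\top z-\lambda^\top P(z). \tag{3}$$

This is linear optimization over $H(Z)$. It is also a verification problem in itself. Map the input ball onto $Z$ by a diagonal affine layer, pool, and read out an affine function of $(z,P(z))$. We call this a *one-pool network on $Z$*. For such a network, $d^*$ equals the true minimum.

**Theorem 4.2 (cost of the dual).** *Fix $k>s$.*

1. *For rational data, (3) can be computed in time $2^{O(\rho(n))}$ times a polynomial in the input length.*
2. *Under ETH, no algorithm running in time $2^{o(\rho(n))}$ approximates (3) to additive error $1/3$, even when all data are integers of magnitude $n^{O(1)}$.*

**Corollary 4.3.** *Fix $k>s$. There is $c>0$ such that, for every large $n$, some box $Z$ has the following property. For every LP relaxation of the pooling layer over $Z$ with at most $2^{c\rho(n)}$ inequalities, there is a one-pool network on $Z$ that the dual certifies and that relaxation does not.*

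These two results are proved in Appendices B and D.

## 5 Optimal LP-relaxed Pooling

Every coordinate of a vertex of $H(Z)$ is one of the at most $2n^2$ interval endpoints. Sweeping across the map and remembering $O(n)$ such values gives an LP of size $2^{O(n\log n)}$. When $k\le2s$, the layer is a planar circuit of max gates, and two steps give a smaller LP.

**Step A: Describing vertices by patches.** At a vertex of $H(Z)$, each maximal connected set of equal values contains a pixel at one of its own endpoints. We use this to cut the circuit into $O(n^2/\log n)$ connected patches. Each patch, together with its position and all its values, is described by $O(\log n)$ bits.

**Step B: Guessing separators of patches.** The patches form a planar graph, so $O(n/\sqrt{\log n})$ of them separate it. We enumerate all $2^{O(n\sqrt{\log n})}$ candidates for this separator and recurse.

**Why this is optimal.** Unequal intervals allow a path of pixels to carry a *word* of $B=\Theta(\log n)$ bits. With any overlap, a single bit can cross a word in constant area. Two streams of $M$ bits can therefore cross in area $O(M^2/B)$, and area $n^2$ accommodates $M=\Theta(n\sqrt B)$. When $k>2s$, a word can also cross a word that uses a lower range of values. The area drops to $O(M^2/B^2)$, which gives $M=\Theta(nB)$. Appendix C turns this count into an exact construction.

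## 6 Conclusions and Discussions

The compact optimal relaxation of max pooling extends exactly as far as disjoint windows, among square poolings of two-dimensional maps. Beyond that point, the dual still attains the layer-wise barrier, but an exact LP needs size $2^{\Theta(\rho(n))}$ in the worst case.

Our results are asymptotic and concern the worst box. They do not show that boxes arising in trained networks are hard. They also leave open the size of semidefinite formulations, and of LPs that allow a fixed relative error.

## A The dual and the layer hull

*Proof of Proposition 4.1.* The Lagrangian is affine in the variables $x^{(l)}$ and the pairs $(z^{(l)},\sigma^{(l)}(z^{(l)}))$. Its minimum is therefore unchanged if each pair is replaced by a point $(z^{(l)},v^{(l)})$ ranging over the hull of the layer. These hulls are polytopes. The result is the Lagrangian of the feasible, bounded LP that defines $p^*_{\mathrm{layer}}$, with the affine equations and $x^{(l+1)}=v^{(l)}$ dualized. LP duality gives $d^*=p^*_{\mathrm{layer}}$.

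For the example, feed a scalar $x\in[-1,1]$ to a pixel shared by two windows, and fix all other pixels to 0. The two outputs are $v_1=v_2=\max(x,0)$. Let $f=1+2M(v_1-v_2)$. The equation $v_1=v_2$ holds on the hull, so $d^*=1$. The separate envelopes allow $(x,v_1,v_2)=(0,0,\frac12)$, where $f=1-M$. ∎

## B Upper bounds

Let $N=n^2$, and let $\mathcal E$ be the set of interval endpoints, so $|\mathcal E|\le2N$. A pixel that lies in no window contributes only an interval factor to $H(Z)$, and we ignore it.

### B.1 The vertices of the hull

Let $\Gamma$ be any circuit of max gates that computes $P$. We view it as an undirected graph whose nodes are the pixels and the gates. Evaluate it at $z$. A *plateau* is a connected component of the spanning subgraph formed by the edges whose two ends have equal values.

**Lemma B.1.** *Every extreme point of $H(Z)$ has the form $(z,P(z))$, where each plateau contains a pixel $i$ with $z_i\in\{l_i,u_i\}$. In particular, all node values lie in $\mathcal E$, and $H(Z)$ is a polytope.*

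*Proof.* Extreme points of a convex hull belong to the generating set. Every plateau contains a pixel, since we can follow maximal inputs downward from any gate.

Suppose all pixels of some plateau lie strictly inside their intervals. Add $\delta$ to every value on that plateau. For small $|\delta|$, this preserves all equalities and strict inequalities along edges, and the pixels stay in $Z$. The new values are therefore again an evaluation of $\Gamma$. Using $\pm\delta$ writes $(z,P(z))$ as the midpoint of two distinct points of $H(Z)$, a contradiction. ∎

### B.2 Sweeping across the map

Build a layered acyclic graph. A node in layer $j$ assigns a value in $\mathcal E\cap[l_i,u_i]$ to each pixel $i$ in columns $j,\dots,j+k-1$. Join nodes of consecutive layers when they agree on their common columns, and add a source and a sink.

Source-to-sink paths correspond to the points $z\in Z$ with all coordinates in $\mathcal E$. Every window lies within $k$ consecutive columns, so $(z,P(z))$ is a linear function of the incidence vector of the path. By Lemma B.1, $H(Z)$ is a linear image of the unit flow polytope. That polytope has one inequality per arc, and there are $O(n|\mathcal E|^{(k+1)n})$ arcs. A shortest path computation solves (3).

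This proves the upper bounds of Theorems 3.1 and 4.2 for $k>2s$. It also proves Proposition 3.2. Equal intervals give $|\mathcal E|\le2$. In one dimension a column is a single pixel, so there are $O(n(2n)^{k+1})$ arcs.

### B.3 Describing vertices by patches

Now assume $s<k\le2s$. Along one axis, each position lies either in a single window $j$ or in two consecutive windows $j,j+1$. Give it the coordinate $j$ or $j+\frac12$, respectively. Group the pixels into classes according to their pair of coordinates.

Let $\Gamma$ have one gate per class, which takes the maximum of the pixels in that class. It also has one gate per window, which takes the maximum of at most nine class gates. This graph is connected, has $m=O(N)$ nodes, and has maximum degree $\Delta=O(1)$.

It is also planar. Put each class gate at its coordinates. Put the gate of window $(j,j')$ at a generic interior point of the unit square centered at $(j,j')$, and draw its edges as straight segments in that square. The pixels are leaves.

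A *labeling* gives each node a value in $\mathcal E$ and each gate a pointer to one of its inputs. It is *valid* if:

- each pixel lies in its interval;
- each gate is at least as large as each of its inputs, with equality along its pointer.

Every condition involves one node or one edge. Valid labelings are evaluations of $\Gamma$, and every vertex of $H(Z)$ has one.

**Lemma B.2.** *From $Z$ one can compute, in polynomial time, a list of $N^{O(1)}$ labeled connected subsets of $\Gamma$, called patches, with the following property. For each vertex of $H(Z)$, a valid labeling of it splits into $O(N/\log N)$ disjoint patches from the list.*

*Proof.* Fix such a labeling and let $b=\lceil\log N\rceil$. Choose a spanning tree of each plateau, and extend this forest to a rooted spanning tree $\mathcal T$ of $\Gamma$.

Repeatedly choose a lowest node whose remaining subtree has at least $b$ nodes. Add it to a set $R$ and discard that subtree. At the end $|R|\le m/b$, and each component of $\mathcal T-R$ has fewer than $b$ nodes. Close $R$ under lowest common ancestors, which at most doubles its size.

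Each component of $\mathcal T-R$ now has at most one tree edge leaving upward. It also has at most one leaving downward, since otherwise it would contain the lowest common ancestor of two nodes of $R$.

Take as parts these components and the single nodes of $R$. There are $O(m/b)$ parts. Each has at most $b$ nodes and at most $\Delta$ leaving tree edges.

Consider a part $C$ and a plateau $A$ that meets it. Both are subtrees of $\mathcal T$, so $A\cap C$ is connected. If $A\subseteq C$, then $A\cap C$ contains a pixel at one of its own endpoints, by Lemma B.1. Otherwise $A\cap C$ contains the end of a tree edge leaving $C$. Hence the labeled set $C$ is determined by the following data:

1. The set $C$. A walk of length at most $2b$ traverses it, so there are $m2^{O(b)}$ choices.
2. Which edges inside $C$ join equal values, which pixels are at their lower or upper endpoints, and the pointers. There are $2^{O(b)}$ choices.
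3. At most $\Delta$ nodes of $C$ and their values. There are $N^{O(1)}$ choices.

List all labeled sets that such data determine. ∎

### B.4 Guessing separators

We use two published facts.

- A planar graph with at most $t$ vertices has a set of at most $3\sqrt t$ vertices whose removal leaves components with at most $2t/3$ vertices each (Lipton and Tarjan, 1979).
- Polytopes satisfy $\mathrm{xc}(\mathrm{conv}\bigcup_iQ_i)\le\sum_i(\mathrm{xc}(Q_i)+1)$ (Balas, 1998).

Let $U$ be a nonempty set of nodes. Let $\alpha$ label a set of nodes that is disjoint from $U$ and contains all neighbors of $U$ outside $U$. We define a polytope of value vectors in $\mathbb R^U$. Put $Q(U,\alpha,0)=\emptyset$, and for $t\ge1$ put

$$Q(U,\alpha,t)=\mathrm{conv}\bigcup_{(S,\beta)}\Big(\{\text{values of }\beta\}\times\prod_{U'}Q\big(U',\alpha\cup\beta,\lfloor2t/3\rfloor\big)\Big). \tag{4}$$

Here $(S,\beta)$ ranges over unions of at most $3\sqrt t$ disjoint patches inside $U$ such that $\alpha\cup\beta$ violates no validity condition. The product is over the components $U'$ of $\Gamma[U\setminus S]$. Let $Q_0=Q(V(\Gamma),\emptyset,t_0)$, where $t_0=O(N/\log N)$ is the bound of Lemma B.2.

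*The projection of $Q_0$ to the pixels and windows lies in $H(Z)$.* Every edge is checked when its second end is labeled. So $Q_0$ consists of convex combinations of the value vectors of valid labelings.

*The projection contains $H(Z)$.* Fix a vertex of $H(Z)$, with its labeling and its parts from Lemma B.2. Suppose $U$ is a union of at most $t$ parts and $\alpha$ agrees with the labeling. We show by induction on $t$ that the values on $U$ lie in $Q(U,\alpha,t)$.

Contracting the parts in $\Gamma[U]$ gives a planar graph. Its separator is an admissible choice of $(S,\beta)$ in (4). Each remaining component is a union of at most $\lfloor2t/3\rfloor$ parts, so the induction hypothesis applies to it. For $t=1$ no component remains.

*Size.* Let $X(t)$ be the largest extension complexity of a nonempty $Q(U,\alpha,t)$, with $X(0)=0$. Sizes add under products, so

$$X(t)\le N^{O(\sqrt t)}\big(1+mX(\lfloor2t/3\rfloor)\big).$$

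The square roots form a geometric series. Therefore

$$\log X(t_0)=O(\sqrt{t_0}\log N)=O(n\sqrt{\log n}).$$

To minimize a linear function, run (4) with minima in place of unions and sums in place of products. The running time satisfies the same recurrence, up to polynomial factors. This completes the upper bounds of Theorems 3.1 and 4.2. ∎

## C Encoding Boolean formulas in a pooling layer

Let $G$ be a large perfect square, and set

$$B=\lfloor\tfrac14\log G\rfloor,\qquad D=2^B,\qquad T=2D+1.$$

Set $\nu=B$ if $s<k\le2s$, and $\nu=1$ if $k>2s$.

A *$G$-clustered formula* has at most $G$ disjoint clusters of Boolean variables, subject to two kinds of constraints:

- Each cluster must satisfy a Boolean circuit of fan-in at most two, with at most $G^{3/2}$ inputs and gates.
- Some pairs of variables in different clusters must be equal. These pairs are called *links*, and each cluster meets at most $GB/2$ of them.

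**Lemma C.1.** *There is a constant $C_0$ with the following property. Given a $G$-clustered formula and $n\ge C_0G^2\sqrt\nu$, one can compute in polynomial time a box $Z$ with integer endpoints in $[0,n]$, and an affine function $F$ with integer coefficients of magnitude $n^{O(1)}$, such that:*

1. *$F\ge0$ on $H(Z)$;*
2. *a linear image of the face $H(Z)\cap\{F=0\}$ is the convex hull of the satisfying assignments.*

In both regimes,

$$n=\Theta(G^2\sqrt\nu)\quad\Longrightarrow\quad\rho(n)=\Theta(G^2B). \tag{5}$$

The rest of this appendix proves the lemma. All intervals will lie in $[0,T]$ until a final rescaling.

### C.1 A grid inside the layer

A pixel fixed to 0 does not affect a maximum of nonnegative numbers. We call such pixels *dead*, and all others *live*.

Let $K=\lceil k/s\rceil$. Let $\kappa=2$ if $k\le2s$ and $\kappa=3$ otherwise, so that $\kappa\le K$. Along each axis, keep the positions $js$ with $j\bmod K\in\{0,\dots,\kappa-1\}$. Make a pixel dead unless both its coordinates are kept.

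Along an axis, a window contains $K$ consecutive multiples of $s$, and hence exactly $\kappa$ consecutive kept positions. Away from the boundary, every run of $\kappa$ consecutive kept positions occurs in this way. We may therefore work with $\kappa\times\kappa$ pooling at stride 1 on a map of side $\Omega(n)$.

In this map, leave live only the pixels $((\kappa-1)i,(\kappa-1)j)$ with $i+j$ even. Every window whose corners lie in $(\kappa-1)\mathbb Z^2$ contains exactly two live pixels, at opposite corners. These pairs are the edges of a square grid rotated by $45^\circ$. We obtain an $\Omega(n)\times\Omega(n)$ grid in which each vertex value $z_i$ and each edge value $\max(z_i,z_j)$ is a coordinate of $H(Z)$.

**Bridges, when $\kappa=3$.** Call $[1,D]$ the *low* interval and $[D+1,2D]$ the *high* interval. Suppose the grid vertex $(0,0)$ has the low interval, and its opposite neighbors $(-2,-2)$ and $(2,2)$ have the high interval. Make $(-1,-1)$ and $(1,1)$ live, with the high interval.

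The windows $[-2,0]^2$, $[-1,1]^2$ and $[0,2]^2$ now give the edge maxima of the path

$$(-2,-2),\quad(-1,-1),\quad(1,1),\quad(2,2).$$

Indeed, their only other live pixel is $(0,0)$, and its value is always smaller. This path replaces the two grid edges from $(0,0)$ to $\pm(2,2)$. No other grid edge changes, because each new pixel is the center of one of these two edge windows and lies in no other edge window.

A high path can thus pass over a low path. The same construction works along the other diagonal, and simultaneously at any set of pairwise nonadjacent grid vertices.

### C.2 Constraints that define faces

Consider variables with intervals, placed on the vertices of a graph. A *penalty* is an affine function of the variables and the edge maxima that is nonnegative on the box. It *imposes* the constraint that it equal zero. A sum of penalties imposes all their constraints. Edge minima are also available, since $\min(a,b)=a+b-\max(a,b)$.

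We use the following observation twice.

> $(*)$ Let a penalty $\pi$ have zero set $S$ and satisfy $\pi\ge\mathrm{dist}_\infty(\cdot,S)$. Let $\psi$ be affine in the variables and edge maxima, nonnegative on $S$, and $\Lambda$-Lipschitz for $\ell_\infty$. Then $\psi+(\Lambda+1)\pi$ is a penalty with zero set $S\cap\{\psi=0\}$.

This holds because $\psi\ge-\Lambda\pi$ on the box.

**Order.** On an edge, $\max(a,b)-b$ imposes $a\le b$. The penalty $|a-b|=2\max(a,b)-a-b$ imposes $a=b$.

**Two values.** Let $a\in[l,u]$, and attach to it a leaf fixed to $(l+u)/2$. Then

$$a+u-2\max\big(a,\tfrac{l+u}2\big)=\min(a-l,\ u-a)$$

imposes $a\in\{l,u\}$.

**Minimum and maximum.** On a triangle $a,b,p$, consider

$$\min(a,b)-2\min(a,p)-2\min(b,p)+3p.$$

This is the real-valued form of the quadratic penalty of Rosenberg (1975). By symmetry assume $a\le b$. The expression equals $a-p$ for $p\le a$, equals $p-a$ for $a\le p\le b$, and equals $(p-a)+2(p-b)$ for $p\ge b$. So it imposes $p=\min(a,b)$. Negating the three arguments gives a penalty for $p=\max(a,b)$.

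**Ties.** Let adjacent variables $a\in\{l,u\}$ and $b\in\{l',u'\}$ be two-valued, with intervals that overlap in length $\omega>0$. Put $\alpha=(a-l)/(u-l)$ and $\beta=(b-l')/(u'-l')$. On the four possible points, $\max(a,b)$ is a bilinear polynomial in $\alpha,\beta$. Its coefficient of $\alpha\beta$ is

$$\max(u,u')-u-u'+\max(l,l')=-\omega\ne0.$$

So on these points $\alpha\beta$ is affine in $a$, $b$ and $\max(a,b)$. The same is then true of $(\alpha-\beta)^2$ and $(\alpha+\beta-1)^2$. By $(*)$, with $\pi$ the sum of the two-value penalties, we can impose either $\alpha=\beta$ or $\alpha=1-\beta$. We call either constraint a *tie*.

A *bit* is a two-valued variable in $\{0,T\}$, where $T$ means true. Minimum, maximum and ties provide AND, OR and NOT on bits. A *word* is a variable with the low or the high interval.

### C.3 Crossings and converters

**A bit can cross a word.** Let $y$ and $y'$ have the same interval, contained in $[1,T-1]$. Take a wheel whose hub is a bit $w$ and whose rim is $y,p,y',q$ in cyclic order, with $p,q\in[0,T]$. On its four triangles, impose

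$$p=\min(y,w)=\min(y',w),\qquad q=\max(y,w)=\max(y',w).$$

Then $y+w=p+q=y'+w$, so $y=y'$. Moreover $(p,q)=(0,y)$ if $w=0$, and $(p,q)=(y,T)$ if $w=T$.

We now read $w$ from outside the wheel, on both sides.

- Beside $p$, add a bit $w_1$ and a variable $p^-\in\{0,1\}$, tied so that $p^-=1$ exactly when $w_1=T$. Impose $p^-\le p\le w_1$.
- Beside $q$, add a bit $w_2$ and a variable $q^+\in\{T-1,T\}$, tied so that $q^+=T$ exactly when $w_2=T$. Impose $w_2\le q\le q^+$.

Since $1\le y\le T-1$, these constraints hold exactly when $w_1=w=w_2$. The gadget is planar and has constant size. Its terminals $y,w_1,y',w_2$ lie on the outer face in that order, and every choice of $y$ and $w$ extends to a solution.

**A bit can cross a bit.** Tie one of the bits to a variable in $\{1,T-1\}$, use the gadget above, and tie back.

It follows that a Boolean circuit of size $M$ fits in a square of side $O(M)$. Give each input and gate its own horizontal track, and give each gate $O(1)$ vertical tracks. Any of the signals can be brought to the boundary, in any order.

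**Converters.** Identify the $D$ strings of $B$ bits with the integers $j$ in the interval of a word $y$. A circuit of size $O(DB)$ computes bits $e_j$, where $e_j$ is true exactly when the input string is $j$. For each $j$, add two variables $y_j^-\in\{0,j\}$ and $y_j^+\in\{j,T\}$. Tie each of them to $e_j$ so that it equals $j$ exactly when $e_j$ is true, and impose

$$y_j^-\le y\le y_j^+.$$

The true $e_j$ forces $y=j$, and the others impose nothing on $y$. To draw this, let $y$ run as a wire along the side of the circuit on which the $e_j$ appear. The converter fits in a square of side $O(DB)=O(\sqrt G)$.

### C.4 The layout

**Routing the links.** The links form a multigraph on the clusters with maximum degree at most $GB/2$. Greedy coloring gives a proper edge coloring with colors $(b,c)\in[G]\times[B]$. Introduce a bit $\xi_{abc}$ for each $(a,b,c)\in[G]\times[G]\times[B]$.

Suppose a link joins clusters $a$ and $a'$ and has color $(b,c)$. We require its two variables to equal $\xi_{abc}$ and $\xi_{a'bc}$ respectively, and we require $\xi_{abc}=\xi_{a'bc}$. Since the coloring is proper, no new bit serves two links.

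The formula is now a conjunction of two families of circuits, whose outputs we fix to true.

- *Row circuit* $a$ has size $O(G^{3/2})$. It involves cluster $a$ and the bits $\xi_{abc}$ for all $b,c$.
- *Column circuit* $b$ has size $O(GB)$. It involves the bits $\xi_{abc}$ for all $a,c$.

Row $a$ and column $b$ share $B$ bits, and nothing else is shared.

**Modules.** A *row module* is a row circuit with $G$ converters along one side. It emits one low word for each column. A *column module* emits one *connection* for each row. If $\kappa=2$, a connection consists of $B$ bit wires. If $\kappa=3$, it is one high word, produced by a converter. Thus a connection has $\nu$ wires. Every module fits in a square of side $O(G^{3/2})$.

**The central array.** Take a $G\times G$ array of cells, each of height $O(G)$ and width $O(G\nu)$.

The $G$ words of row module $a$ enter row $a$ from the left and run along the tops of its cells. In each cell, the bottommost remaining word turns down and ends at a converter.

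The $G$ connections of column module $b$ enter column $b$ from below and run along the right sides of its cells. In each cell, the leftmost remaining connection turns left and joins the $B$ bits of that converter. When $\kappa=3$, it does so through a second converter.

No two low words cross, and no two high words cross. At the upper right corner of each cell, low words cross bits if $\kappa=2$, and cross high words if $\kappa=3$. The array has height $O(G^2)$ and width $O(G^2\nu)$.

**Placing the modules.** Divide the rows into $\sqrt G$ groups of $\sqrt G$ consecutive rows. Below each group, insert a horizontal band of height $O(G^{3/2})$. Vertical wires pass straight through these bands.

To the left of the array, put the $\sqrt G$ modules of a group side by side in its band. Extend the words of the group to the left, above the band, and turn them down into the modules, bottommost word first. This creates no crossings.

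Place the column modules below the array in the same way, using vertical bands. Altogether this adds $O(\sqrt G\cdot G^{3/2})=O(G^2)$ to each dimension.

**Fitting the drawing into the grid.** Refine the drawing by a constant factor. Replace each crossing that involves a bit by a gadget from C.3, and each crossing of two words by a bridge from C.1. If $\kappa=3$, the drawing already fits in a square of side $O(G^2)$.

If $\kappa=2$, it is a strip of height $O(G^2)$ and length $O(G^2B)$. Cut it into $\lceil\sqrt B\rceil$ pieces of nearly equal length. Stack the pieces, rotating every second one by $180^\circ$, and rejoin the cut grid lines by nested U-turns. The result fits in a square of side $O(G^2\sqrt B)$.

In both cases, the drawing fits in the grid of C.1 when $C_0$ is large enough.

### C.5 Proof of Lemma C.1

In the drawing, each variable occupies a connected set of pixels. These sets are disjoint, and the sets of adjacent variables are joined by an edge. Give each pixel the interval of its variable, and make the unused pixels dead.

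Let $\pi$ be the sum of $|z_i-z_j|$ over the edges inside these sets. It is at least the $\ell_\infty$ distance to the set on which all copies of each variable agree. Let $\psi$ be the sum of all gadget penalties, written using one copy of each variable and one edge for each adjacency.

By $(*)$, we obtain a penalty $F$ whose zeros are exactly the solutions of the drawn system. Every satisfying assignment of the formula extends to such a solution, and every solution restricts to a satisfying assignment.

The function $F$ is affine in $(z,P(z))$ and nonnegative on the graph of $P$. Hence $H(Z)\cap\{F=0\}$ is the convex hull of its zeros on that graph. Projecting to the bits of the formula and dividing by $T$ gives the required image.

All endpoints are multiples of $\frac12$ in $[0,T]$. Doubling them gives integers in $[0,n]$. There are polynomially many gadget penalties. Clear the denominators of each one separately before summing, so that its coefficients are integers of magnitude $T^{O(1)}$. The Lipschitz constant in $(*)$ can then be taken to be an integer of magnitude $n^{O(1)}$, and so can the coefficients of $F$. ∎

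## D Lower bounds

### D.1 The lower bound of Theorem 3.1

A connected graph $(V,E)$ is *$r$-routable* if it has $2r+1$ terminals such that any collection of disjoint pairs of terminals can be joined by edge-disjoint paths. Fix a labeling $\ell:V\to\{0,1\}$ of odd total weight. An assignment $\zeta\in\{0,1\}^E$ *violates* a vertex $v$ if

$$\sum_{e\ni v}\zeta_e\not\equiv\ell(v)\pmod2.$$

Summing over all $v$ shows that every assignment violates at least one vertex. We use the main communication lower bound of Göös et al. (2018), in its equivalent form for nonnegative rank.

**Theorem D.1 (Göös, Jain and Watson).** *There are a constant $\gamma$ and a function $g:\{0,1\}^\gamma\times\{0,1\}^\gamma\to\{0,1\}$ such that, for every $r$-routable graph, the matrix*

$$A(x,y)=\#\{v:\ (g(x_e,y_e))_{e\in E}\text{ violates }v\}-1,\qquad x,y\in(\{0,1\}^\gamma)^E,$$

*has nonnegative rank $2^{\Omega(r)}$.*

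They apply this theorem to expanders, where $r$ is smaller than $|E|$ by a logarithmic factor. We cannot afford that loss. We instead use a graph in which the number of edges *between clusters* is $O(r)$.

**A routable graph.** For $t$ a power of two, the Beneš network has $t$ inputs, $t$ outputs, bounded degree and $O(t\log t)$ vertices. It realizes every permutation by edge-disjoint paths. Identify input $i$ with output $i$, and call this vertex port $i$. The result is a *switch*, in which any disjoint pairs of ports can be joined by edge-disjoint paths.

Let $G'=\lfloor G/2\rfloor$ and $\tau=\lfloor B/(2\gamma)\rfloor$. Take $G'$ *outer* switches and $G'$ *middle* switches, each with $O(GB)$ ports. Give each outer switch $\tau G'$ terminals. Join each outer switch to each middle switch by $2\tau$ edges. All terminals and edge ends use distinct ports. The graph is connected and has bounded degree.

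Consider any disjoint pairs of terminals. A pair within one outer switch is routed inside that switch. The other pairs form a multigraph on the outer switches with maximum degree at most $\tau G'$. Color it properly with colors $(b,c)\in[G']\times[2\tau]$. Route a pair of color $(b,c)$ through middle switch $b$, using the $c$-th edge from each of its two outer switches.

No edge between switches is used twice, and within each switch the requests are disjoint pairs of ports. There are $\tau G'^2$ terminals, so the graph is $r$-routable with $r=\Theta(G^2B)$.

**A clustered formula.** Make one cluster for each switch. It contains a copy of the $\gamma$ bits $x_e$ for every edge $e$ that meets the switch. Links equate the two copies for each edge between switches. Each cluster meets $2\gamma\tau G'\le GB/2$ links.

For each vertex $v$, and each assignment $\theta$ of $\gamma$-bit strings to the edges at $v$, the cluster of $v$ also has a variable $\eta_{v,\theta}$. Its circuit requires $\eta_{v,\theta}=1$ exactly when $x$ agrees with $\theta$. The degree is bounded, so the circuit has size $O(GB\log G)$. This is at most $G^{3/2}$ for large $G$.

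The satisfying assignments correspond to the choices of $x$. Let $Q$ be their convex hull. For each $y$, the inequality

$$\sum_v\ \sum_{\theta:\ (g(\theta_e,y_e))_{e\ni v}\text{ violates }v}\eta_{v,\theta}\ \ge\ 1$$

is valid for $Q$, and its slack at $x$ is $A(x,y)$.

By the factorization theorem of Yannakakis (1991), a matrix of slacks of valid inequalities at points of $Q$ has nonnegative rank at most $\mathrm{xc}(Q)+1$. Theorem D.1 therefore gives $\mathrm{xc}(Q)\ge2^{\Omega(G^2B)}$.

Given a large $n$, choose the largest perfect square $G$ allowed by Lemma C.1. Then $Q$ is a linear image of a face of $H(Z)$, and (5) gives

$$\mathrm{xc}(H(Z))\ge\mathrm{xc}(Q)\ge2^{\Omega(\rho(n))}.\qquad∎$$

### D.2 The lower bound of Theorem 4.2

Under ETH, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ (Impagliazzo et al., 2001).

Given such a formula, give every clause private copies of its variables. Join the copies of each variable in a chain of equalities, so that each clause meets at most six equalities. Choose the least perfect square $G$ with $6\lceil M/G\rceil\le GB/2$. Then $G^2B=\Theta(M)$.

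Distribute the clauses evenly among $G$ clusters. Each cluster checks its own clauses and internal equalities with a circuit of size $O(GB)$. The remaining equalities are links. For large $M$ this is a $G$-clustered formula.

Apply Lemma C.1 with the least allowed $n$. By (5), $\rho(n)=\Theta(M)$. If the formula is satisfiable, the minimum of $F$ on $H(Z)$ is 0. Otherwise the minimum is positive. It is attained at a vertex, which is integral by Lemma B.1, so it is at least 1. Approximating (3) to within $1/3$ in time $2^{o(\rho(n))}$ would therefore contradict ETH. ∎

### D.3 Proof of Corollary 4.3

Take the box from D.1. Add the $2n^2$ inequalities $z\in Z$ to the given relaxation. If $c$ is small enough, the total number of inequalities is still less than $\mathrm{xc}(H(Z))$. The relaxation contains $H(Z)$, so it also contains a point $(z_0,v_0)\notin H(Z)$ with $z_0\in Z$.

Choose an affine function that is positive on $H(Z)$ and negative at $(z_0,v_0)$. Use it as the read-out of a one-pool network on $Z$. The dual certifies this network by Proposition 4.1, while the relaxation returns a negative bound. ∎
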